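# Minimax over-penalization of Akaike's Information Criterion at high confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saumard and Navarro asked which deterministic penalty gives the smallest constant in an oracle inequality of prescribed probability $1-\beta$. We solve the minimax version of this problem at high confidence.

In the Gaussian model with known variance, consider $M$ affine estimators whose residual operators are contractions. For each $C>1$ we give an explicit penalty such that, with probability at least $1-\beta$, the selected Kullback–Leibler loss is at most $C$ times the smallest realized loss plus $4C\ln(M^2/\beta)/(C-1)$.

Now bound the oracle loss from below by a level $\ell$, and let $\beta\to0$ with $t=\ln(1/\beta)/\ell$ fixed and $\ln M=o(\ln(1/\beta))$. In the worst case over signals and collections of linear models, the smallest ratio to the oracle that any selection rule can guarantee is $(1+2\sqrt t)^2$. It is attained by multiplying the AIC penalty by $(1+\sqrt t)\ln(1+2\sqrt t)/(2\sqrt t)$. We find all optimal multipliers, and all of them exceed one. We also compute the exact constant of AIC, which is strictly larger for every $t$.

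The same constants hold for density estimation by histograms, provided that the cells are well filled, the competitive models are uniformly close to the density, and $\ln n\ll\ln(1/\beta)\ll\sqrt n$.

**MSC subject classifications:** 62G07, 62G08, 62C20, 60F10.

**Key words and phrases:** model selection, AIC, over-penalization, oracle inequality, large deviations, linear smoother, histogram.

## 1 Introduction

Akaike's criterion [1] and Mallows' criterion [16] select an estimator by minimizing an estimate of its risk that is unbiased, at least asymptotically. Simulations often favor a somewhat larger penalty. Arlot [2, Section 6.3] documents this effect and suggests tying the amount of over-penalization to a confidence level. His survey [3, Section 8.4] treats the choice of this amount as an open question.

Saumard and Navarro [17] gave the question a precise form. Their Problem 1 asks for the deterministic penalty that minimizes the constant $\Gamma$ in

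$$\mathbb P\big(\text{selected loss}\le\Gamma\times\text{smallest realized loss}\big)\ge1-\beta .$$

Their candidate is a quantile of the sum of the true and empirical excess risks. For histograms, they prove that a penalty modeled on this candidate has a constant tending to one, and they conjecture that AIC cannot match its finite-sample guarantee. Their results contain no lower bound. They therefore leave open whether over-penalization improves the constant, how much of it is needed, and whether a rule other than penalization could do better.

Earlier upper bounds do not answer these questions. Birgé and Massart [6, 7] prove oracle inequalities for arbitrary collections of Gaussian linear models and identify minimal penalties. Kneip [13] obtains exponential bounds for Mallows' criterion on ordered smoothers. Cavalier and Golubev [10] enlarge the unbiased penalty in inverse problems. Castellan [9] and Birgé and Rozenholc [8] study histograms. To our knowledge, the constants in these works are not known to be optimal among selection rules.

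Aggregation methods [15, 11, 5] reach leading constant one, but they average the estimators and do not select one. Our argument is closest to that of Bellec [5], who also bounds Laplace transforms of quadratic forms attached to pairs of affine estimators. The use of exponential moments for penalized likelihood goes back to Barron and Cover [4]. The reduction to pairs follows the pseudo-testing point of view of [17].

Our contributions are the following.

- **A nonasymptotic oracle inequality.** For Gaussian affine estimators with contractive residual operators, we give a log-determinant penalty and an oracle inequality whose remainder is free of the dimensions. At high confidence, its constant matches the lower bound for choosing between two fixed points on the real line.
- **The minimax solution of Problem 1.** At high confidence, for subexponentially many linear models, we find the best constant among all selection rules. We also find exactly which multiples of the AIC penalty attain it.
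- **The necessity of over-penalization.** In the same regime, AIC is strictly suboptimal, and we compute its constant. The quantile candidate of [17] is also suboptimal, because it penalizes too much.
- **Histograms.** We obtain the same minimax constant, optimal multipliers and constant of AIC for the Kullback–Leibler (KL) loss of histograms, under conditions on the cell probabilities and the log-density ratios.

Section 2 describes the two frameworks, the problem and the penalties. Section 3 states the guarantees and the lower bounds. Section 4 presents the tools, and Section 5 contains the proofs.

## 2 Statistical Framework and Notations

### 2.1 Affine Estimators and Histograms

**Framework (G).** We observe $Y=\theta+\xi$ in $\mathbb R^N$, where $\xi$ is standard Gaussian. The estimators are $\hat\theta_m=A_mY+h_m$, $m\in\mathcal M$, with $A_m$ and $h_m$ deterministic and

$$\|\mathrm{Id}-A_m\|_{\rm op}\le1. \tag{1}$$

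This covers least squares, ridge regression, smoothing splines and constant estimators. The matrices need not be symmetric and need not commute. The KL loss and the empirical contrast are

$$L_m=\tfrac12\|\hat\theta_m-\theta\|^2,\qquad R_m=\tfrac12\|Y-\hat\theta_m\|^2 .$$

We call $m$ a *linear model* of dimension $D_m$ if $h_m=0$ and $A_m$ is an orthogonal projection of rank $D_m$.

**Framework (H).** We observe $n$ independent variables with law $P$ and density $f_*>0$ with respect to a probability measure $\mu$. Their empirical measure is $P_n$. A model $m$ is a partition $\Lambda_m$ into $D_m+1$ cells of positive measure. We set

$$f_m=\sum_{I\in\Lambda_m}\frac{P(I)}{\mu(I)}\mathbf 1_I,\qquad \hat f_m=\sum_{I\in\Lambda_m}\frac{P_n(I)}{\mu(I)}\mathbf 1_I,\qquad g_m=\ln\frac{f_*}{f_m}.$$

With $\mathcal K(f,g)=\int f\ln(f/g)\,d\mu$, the loss and the empirical contrast are $L_m=n\mathcal K(f_*,\hat f_m)$ and $R_m=-nP_n\ln\hat f_m$. Writing $B_m=n\mathcal K(f_*,f_m)$ for the bias, we have

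$$L_m=B_m+n\mathcal K(f_m,\hat f_m),\qquad R_m+nP_n\ln f_*=B_m+n(P_n-P)g_m-n\mathcal K(\hat f_m,f_m). \tag{2}$$

In both frameworks, a penalty selects
$$\hat m\in\arg\min_{m\in\mathcal M}\{R_m+\operatorname{pen}(m)\}.$$
In this normalization AIC is $\operatorname{pen}(m)=D_m$. A *selection rule* is any measurable, possibly randomized, choice of $\hat m$ from the data and the collection.

### 2.2 The Problem of the Best Constant

Let $L_*=\inf_mL_m$ be the realized oracle loss. Given $\beta\in(0,1)$ and $\ell>0$, we look for the smallest $\Gamma$ such that

$$\mathbb P\big(L_{\hat m}\le\Gamma\max(L_*,\ell)\big)\ge1-\beta \tag{3}$$

holds uniformly over the unknown distribution and the collection. The rule may depend on $\beta$ and $\ell$.

If $L_*\ge\ell$, then (3) is the inequality of Problem 1 in [17]. There, a lower bound on $L_*$ comes from an assumption on the biases. Some such level is needed: by Corollary 3.2 below, the best constant tends to infinity as $\ell\to0$.

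### 2.3 The Penalties

A *tuning* is a pair $\lambda,c>0$ with $\lambda(1+1/c)<1$. We attach to it the positive numbers

$$\nu=\lambda-\lambda^2(1+1/c),\qquad \eta=\lambda+\lambda^2(1+c),$$

and the matrices

$$G_-(A)=\mathrm{Id}-\lambda(A+A^\top)+\lambda^2(1+1/c)A^\top A,$$
$$G_+(A)=\mathrm{Id}+\lambda(A+A^\top)+\lambda^2(1+c)A^\top A .$$

Define

$$\operatorname{pen}_-(m)=-\frac{\ln\det G_-(A_m)}{2\lambda},\qquad \operatorname{pen}_+(m)=\frac{\ln\det G_+(A_m)}{2\lambda}.$$

Lemma 4.2 shows that these are well defined and that $\operatorname{pen}_-\le\operatorname{pen}_+$. For fixed $c$, both tend to Mallows' penalty $\operatorname{tr}A_m$ as $\lambda\to0$. For a linear model, $\operatorname{pen}_\pm(m)=\kappa_\pm D_m$, where

$$\kappa_-=-\frac{\ln(1-\lambda-\nu)}{2\lambda},\qquad\kappa_+=\frac{\ln(1+\lambda+\eta)}{2\lambda}.$$

We use two families of tunings.

**The tuning at $C>1$.** Take $c=C$ and $\lambda=\frac{C-1}{2(C+1)}$. Then $\nu=\frac{C-1}{4C}$, $\eta=C\nu$, and

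$$\kappa_-(C)=\frac{C+1}{C-1}\ln\frac{4C(C+1)}{C^2+6C+1},\qquad \kappa_+(C)=\frac{C+1}{C-1}\ln\frac{C^2+6C+1}{4(C+1)}.$$

The midpoint of these two numbers is

$$\kappa(C)=\frac{(C+1)\ln C}{2(C-1)}. \tag{4}$$

For $0<\lambda<1/2$ we have $e^{-2\lambda}\ge1-2\lambda+2\lambda^2(1-2\lambda/3)$ and $(1-2\lambda/3)(1+2\lambda)>1$. Hence

$$e^{-2\lambda}>1-2\lambda+\frac{2\lambda^2}{1+2\lambda}=(1-\lambda)^2+\lambda^2\,\frac{1-2\lambda}{1+2\lambda}. \tag{5}$$

For the tuning at $C$, the right-hand side equals $1-\lambda-\nu$. Thus $\kappa_-(C)>1$. We use the word *over-penalization* in this sense of exceeding AIC.

**The tunings of AIC.** For $0<\lambda\le(\ln2)/2$, take

$$c=c_\lambda=\frac{\lambda^2}{e^{-2\lambda}-(1-\lambda)^2}.$$

Then $\nu=1-\lambda-e^{-2\lambda}>0$ and $\kappa_-=1$.

## 3 Theoretical Guarantees

### 3.1 An Oracle Inequality for Affine Estimators

**Theorem 3.1.** *In framework (G), fix a tuning. Let $\mathcal M$ be countable, with weights satisfying $\sum_me^{-w_m}\le1$. Let $\hat m$ minimize the criterion with penalty*

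$$\operatorname{pen}(m)=p(m)+w_m/\lambda,\qquad \operatorname{pen}_-(m)\le p(m)\le\operatorname{pen}_+(m),$$

*where $p$ is deterministic. Then, for every $\theta$,*

$$\mathbb E\Big[\sup_{m\in\mathcal M}\exp\big(\nu L_{\hat m}-\eta L_m-2w_m\big)\Big]\le1. \tag{6}$$

*If there are at most $M$ estimators, the penalty $p$ alone gives, for every $\beta\in(0,1)$ and with probability at least $1-\beta$,*

$$\nu L_{\hat m}\le\eta L_*+\ln(M^2/\beta). \tag{7}$$

*For the tuning at $C$, this reads*

$$L_{\hat m}\le C\,L_*+\frac{4C}{C-1}\ln\frac{M^2}\beta .$$

No assumption is made on the biases or the dimensions. Once $C$ is chosen, one penalty serves at all confidence levels. The next result shows that the constants cannot be improved at high confidence.

**Corollary 3.2.** *In framework (G), let $M\ge2$, $\beta<1/2$ and $\ell>0$. Let $z_\beta$ be the upper $\beta$-quantile of the standard normal law, and set*

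$$t_-=\frac{z_\beta^2}{2\ell},\qquad t_+=\frac{\ln(M^2/\beta)}\ell .$$

1. *For the tuning at $C=1+2\sqrt{t_+}$, any deterministic penalty between $\operatorname{pen}_-$ and $\operatorname{pen}_+$ satisfies (3) with $\Gamma=(1+2\sqrt{t_+})^2$, for all $\theta$ and all collections of at most $M$ estimators.*
2. *Any selection rule that satisfies (3) for all these $\theta$ and collections has $\Gamma\ge(1+2\sqrt{t_-})^2$.*

When $\beta\to0$ and $\ln M=o(\ln(1/\beta))$, we have $t_+/t_-\to1$.

### 3.2 An Oracle Inequality for Histograms

Consider at most $M$ histogram models, and set

$$y=\ln(11\sqrt n\,M^2/\beta),\qquad\bar D=1+\max_mD_m.$$

The assumptions involve constants $r_0\ge1$, $B>0$ and $\delta>0$.

**(A1)** The common refinement of $\Lambda_m$ and $\Lambda_{m'}$ has at most $r_0(D_m+D_{m'}+2)$ cells, for all $m,m'$.

**(A2)** Every cell $I$ of every model satisfies $\bar D+y\le\delta\,nP(I)$.

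**(A3)** Every model satisfies $\|g_m\|_\infty\le B$, and either $\|g_m\|_\infty\le\delta$ or $B_m\ge(\bar D+y)/\delta$.

**Theorem 3.3.** *Fix a tuning, $\kappa\in[\kappa_-,\kappa_+]$, $\varepsilon>0$, $r_0$ and $B$. There is $\delta>0$, depending only on these quantities, such that under (A1)–(A3) the penalty $\kappa D_m$ gives*

$$\mathbb P\big(\nu L_{\hat m}\le(1+\varepsilon)(\eta L_*+y)\big)\ge1-\beta .$$

*For the tuning at $C$, the event above is*

$$\mathcal K(f_*,\hat f_{\hat m})\le(1+\varepsilon)\Big(C\min_m\mathcal K(f_*,\hat f_m)+\frac{4C}{C-1}\,\frac yn\Big).$$

Partitions into intervals satisfy (A1) with $r_0=1$. Assumption (A2) keeps the cells well filled at the required confidence. This matters because one empty cell makes the loss infinite. Assumption (A3) says that a model is either uniformly close to the density or has a bias that dominates the noise.

For example, let $f_*$ be any continuous positive density on $[0,1]$. Take all regular histograms with at most $k_n=o(\sqrt n)$ bins, and let $\ln(1/\beta)=o(\sqrt n)$. The assumptions then hold for every fixed $\delta$ and all large $n$. For (A3), only finitely many regular partitions have $\|g_m\|_\infty>\delta$, and each of them has $B_m$ of order $n$.

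### 3.3 The Best Constant and the Necessity of Over-Penalization

Fix $t>0$. Let $x=\ln(1/\beta)$ tend to infinity along a sequence, with

$$\ell=x/t,\qquad M\ge2,\qquad\ln M=o(x).$$

In framework (H), assume also that $\ln n=o(x)$ and $x=o(\sqrt n)$.

An *instance* in (G) is a vector $\theta$, in any dimension, with at most $M$ linear models. An instance in (H) is a density on $[0,1]$ with at most $M$ partitions into intervals satisfying (A2) and (A3), where $B$ is fixed.

The *constant* of a sequence of rules is the infimum of the numbers $\Gamma$ such that (3) holds on all instances for all large $x$. In (H), this is required only for some $\delta>0$, which may depend on $\Gamma$.

A sequence of penalties $\operatorname{pen}(m)=p_x(D_m)$ has *profile* $\pi$ if $p_x(D_x)/x\to\pi(d)\in\mathbb R$ whenever $D_x\ge1$ and $D_x/x\to d\in[0,\infty)$.

**Theorem 3.4.** *In the regime just described, let $C=1+2\sqrt t$. The following statements hold in both frameworks.*

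*(i) Every sequence of selection rules has constant at least $C^2$.*

*(ii) The penalty $\kappa D_m$ has constant $C^2$ if and only if $\kappa_-(C)\le\kappa\le\kappa_+(C)$. More generally, a sequence of penalties with profile $\pi$ can have constant $C^2$ only if*

$$\kappa_-(C)\le\liminf_{d\downarrow0}\frac{\pi(d)-\pi(0)}d\le\limsup_{d\downarrow0}\frac{\pi(d)-\pi(0)}d\le\kappa_+(C). \tag{8}$$

*(iii) The constant of AIC is*

$$\Gamma_{\rm AIC}(t)=\min_{0<\lambda\le(\ln2)/2}\ \frac{t+\lambda+\lambda^2(1+c_\lambda)}{1-\lambda-e^{-2\lambda}}.$$

*It is strictly larger than $C^2$ for every $t>0$. Moreover, $\Gamma_{\rm AIC}(t)=C^2+O(t^{3/2})$ as $t\to0$, and*

$$\frac{\Gamma_{\rm AIC}(t)}{C^2}\longrightarrow\frac1{2(1-\ln2)}\approx1.63\qquad\text{as }t\to\infty.$$

By (4), the deterministic penalty

$$\operatorname{pen}(m)=\frac{(1+\sqrt t)\ln(1+2\sqrt t)}{2\sqrt t}\,D_m$$

is therefore minimax among all selection rules. Here are some rounded values.

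| $t$ | optimal multipliers | best constant | constant of AIC |
|---|---|---|---|
| $1/4$ | $[1.035,\,1.045]$ | 4 | 4.1 |
| $1$ | $[1.078,\,1.119]$ | 9 | 9.8 |
| $4$ | $[1.143,\,1.271]$ | 25 | 29.9 |

The gain is small when $\ell$ is much larger than $\ln(1/\beta)$, and it grows as $\ell$ decreases. This agrees qualitatively with the small-sample experiments of [17].

Condition (8) also settles the status of several other penalties in this regime.

- For histograms, AICc [12], the penalty of [8] and the practical penalty of [17] all have profile $\pi(d)=d$, so they are suboptimal. The last one was designed for $\beta=(n+1)^{-2}$. Replacing its $\ln(n+1)$ by $x$ gives the profile $d+\text{const}\cdot\max(\sqrt d,1)$, whose slope at zero is still one.
- For Gaussian linear models, the quantile candidate of [17] is the $(1-\beta/M)$-quantile of $\chi^2_{D_m}$. By the large deviations of the chi-square law, $\pi(0)=2$ and $\pi(d)$ is the root $s\ge d$ of $s-d-d\ln(s/d)=2$. Then $(\pi(d)-\pi(0))/d=1+\ln(s/d)\to\infty$ as $d\to0$. This candidate is also suboptimal.
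- No single profile is optimal for all $t$. Indeed, $\kappa_-(C)>1$ for every $C$, while $\kappa_+(C)\to1$ as $C\to1$.

These are worst-case statements. A particular collection or a known distribution may allow a smaller constant. We do not claim that the coefficient of $\ln M$ is optimal, and we do not address a data-driven choice of $t$.

## 4 Probabilistic and Analytical Tools

### 4.1 An Exponential Inequality for Pairs of Estimators

The upper bounds rest on the following inequality.

**Proposition 4.1.** *In framework (G), for every tuning, every $\theta$ and all $m,m'$,*

$$\mathbb E\exp\big\{\nu L_{m'}-\eta L_m+\lambda(R_m-R_{m'})\big\}\le\exp\big\{\lambda\big(\operatorname{pen}_-(m')-\operatorname{pen}_+(m)\big)\big\}.$$

Its right-hand side splits into one term for each estimator. The first part of the next lemma shows that a single number can serve for an estimator in both roles. This is why a penalty suffices.

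**Lemma 4.2.** *Fix a tuning.*

*(a) For every square matrix $A$, the matrices $G_\pm(A)$ are positive definite and $\det G_-(A)\det G_+(A)\ge1$.*

*(b) If $A$ and $A'$ satisfy (1), then $G_-(A')+G_+(A)-\mathrm{Id}$ is positive definite and*

$$\det\big(G_-(A')+G_+(A)-\mathrm{Id}\big)\ge\det G_-(A')\,\det G_+(A).$$

### 4.2 From Histograms to Gaussian Linear Models

We first record a Poisson version of Tusnády's coupling.

**Lemma 4.3.** *Let $\rho>0$ and let $Z$ be standard normal. There is a function $N$ of $Z$ with the Poisson law of mean $\rho$ such that $|N-\rho-\sqrt\rho\,Z|\le1+Z^2$.*

Now fix two histogram models $m,m'$ with $g_m,g_{m'}$ bounded. Let $J$ range over the cells of positive probability of their common refinement. Write $N_J=nP_n(J)$ and $\rho_J=nP(J)$. The quantities $L_m$, $L_{m'}$ and $R_m-R_{m'}$ depend only on these counts.

We work in $L^2(P)$. For $j\in\{m,m'\}$, let $\Pi_j$ be the projection onto the functions constant on the cells of $\Lambda_j$. Given real numbers $Z_J$, set

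$$\xi=\sum_JZ_J\frac{\mathbf 1_J}{\sqrt{P(J)}},\qquad T=\sum_J(1+Z_J^2),\qquad a_j=\sqrt n\,(g_j-\Pi_jg_j),$$

and

$$L_j^G=\tfrac12\|a_j\|^2+\tfrac12\|\Pi_j\xi\|^2,\qquad R_j^G=\tfrac12\|a_j\|^2+\langle a_j,\xi\rangle-\tfrac12\|\Pi_j\xi\|^2. \tag{9}$$

Note that $a_j=\theta-\Pi_j\theta$ for $\theta=\sqrt n\ln f_*$. If the $Z_J$ are independent standard normal variables, then $L^G_m$, $L^G_{m'}$ and $R^G_m-R^G_{m'}$ are the corresponding quantities of framework (G). The ambient space is the span of $\theta$ and the $\mathbf 1_J$, and the two linear models have dimensions $D_j+1$.

**Lemma 4.4.** *Let $\delta\le1/16$. Suppose that $|N_J-\rho_J-\sqrt{\rho_J}Z_J|\le1+Z_J^2$ for all $J$, and that $T\le\delta nP(I)$ for all $I\in\Lambda_m\cup\Lambda_{m'}$. The following bounds hold, with absolute implicit constants.*

*(a) Both $n\mathcal K(f_j,\hat f_j)$ and $n\mathcal K(\hat f_j,f_j)$ equal $\frac12\|\Pi_j\xi\|^2+O(\sqrt\delta\,T)$.*

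*(b) $\big|n(P_n-P)(g_m-g_{m'})-\sqrt n\langle g_m-g_{m'},\xi\rangle\big|\le\|g_m-g_{m'}\|_\infty T$.*

*(c) If also $\|g_m\|_\infty\le\delta$ and $\|g_{m'}\|_\infty\le\delta$, then*

$$|L_m-L_m^G|+|L_{m'}-L_{m'}^G|+\big|(R_m-R_{m'})-(R_m^G-R_{m'}^G)\big|=O\big(\sqrt\delta\,(L_m^G+L_{m'}^G+T)\big).$$

## 5 Proofs

### 5.1 Proofs Related to Section 4.1

**Proof of Lemma 4.2.** (a) Consider the $2N\times N$ matrices

$$U=\begin{pmatrix}\mathrm{Id}-\lambda A\\ \lambda c^{-1/2}A\end{pmatrix},\qquad V=\begin{pmatrix}\mathrm{Id}+\lambda A\\ \lambda c^{1/2}A\end{pmatrix}.$$

They are injective, and

$$U^\top U=G_-(A),\qquad V^\top V=G_+(A),\qquad U^\top V=\mathrm{Id}+\lambda(A-A^\top).$$

The last matrix has determinant at least one, since $A-A^\top$ is skew-symmetric. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give
$$\det(U^\top U)\det(V^\top V)\ge\det(U^\top V)^2\ge1.$$

(b) Condition (1) means $A+A^\top\succeq A^\top A$. Since $\lambda(1+1/c)<1$, we have $G:=G_-(A')\preceq\mathrm{Id}$. We also have $W:=G_+(A)-\mathrm{Id}\succeq0$. Hence $G+W$ is positive definite, and

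$$\det(G+W)=\det G\,\det(\mathrm{Id}+W^{1/2}G^{-1}W^{1/2})\ge\det G\,\det(\mathrm{Id}+W).\qquad\blacksquare$$

**Proof of Proposition 4.1.** Put $u=\hat\theta_m-\theta$ and $u'=\hat\theta_{m'}-\theta$. Then
$$R_m-R_{m'}=L_m-L_{m'}+\langle\xi,u'-u\rangle.$$
By the definitions of $\nu$ and $\eta$,

$$\begin{aligned}\nu L_{m'}-\eta L_m+\lambda(R_m-R_{m'})&=\lambda\langle\xi,u'-u\rangle-\tfrac{\lambda^2}2\big[(1+1/c)\|u'\|^2+(1+c)\|u\|^2\big]\\&=\tfrac12\|\xi\|^2-\tfrac12\|\xi-\lambda(u'-u)\|^2-\tfrac{\lambda^2}2\|c^{-1/2}u'+c^{1/2}u\|^2.\end{aligned}$$

The last expression equals $\frac12\|\xi\|^2-\frac12\|H\xi+h\|^2$, where $h\in\mathbb R^{2N}$ is deterministic and

$$H=\begin{pmatrix}\mathrm{Id}-\lambda(A_{m'}-A_m)\\ \lambda(c^{-1/2}A_{m'}+c^{1/2}A_m)\end{pmatrix}.$$

The mixed products of $A_m$ and $A_{m'}$ cancel in $H^\top H$, which leaves
$$H^\top H=G_-(A_{m'})+G_+(A_m)-\mathrm{Id}.$$
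The expectation in the proposition is therefore

$$(2\pi)^{-N/2}\int_{\mathbb R^N}e^{-\|Hv+h\|^2/2}\,dv=\frac{e^{-\operatorname{dist}(h,\operatorname{range}H)^2/2}}{\sqrt{\det(H^\top H)}}.$$

By Lemma 4.2(b), this is at most $\big(\det G_-(A_{m'})\det G_+(A_m)\big)^{-1/2}$. $\blacksquare$

### 5.2 Proofs Related to Section 4.2

**Proof of Lemma 4.3.** For $s\ge0$, let
$$\psi(s)=\operatorname{sign}(s-\rho)\sqrt{2\big(s\ln(s/\rho)-s+\rho\big)}.$$
Let $F$ and $\Phi$ be the Poisson and standard normal distribution functions. The binomial inequalities of Zubkov and Serov [18] give, in the Poisson limit,

$$F(k-1)\le\Phi(\psi(k))\le F(k),\qquad k=1,2,\dots$$

Put $N=\min\{k:F(k)\ge\Phi(Z)\}$. Put $s=\psi^{-1}(Z)$ if $Z>-\sqrt{2\rho}$, and $s=0$ otherwise. The displayed inequalities give $|N-s|\le1$. It remains to show that $|s-\rho-\sqrt\rho Z|\le Z^2$.

If $s>0$, Taylor's formula gives $s-\rho=Z\sqrt{\tilde s}$ for some $\tilde s$ between $s$ and $\rho$. Then
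$$|\sqrt{\tilde s}-\sqrt\rho|\le|s-\rho|/\sqrt{\tilde s}=|Z|,$$
which proves the claim. If $s=0$, then $|\rho+\sqrt\rho Z|\le\sqrt\rho\,|Z|\le Z^2$. $\blacksquare$

**Proof of Lemma 4.4.** (a) For $I\in\Lambda_j$, put

$$s_I=\frac{P_n(I)}{P(I)}-1,\qquad\zeta_I=\sqrt{nP(I)}\,s_I,\qquad \bar Z_I=\frac{\langle\xi,\mathbf 1_I\rangle}{\sqrt{P(I)}}.$$

Then $\sum_I\bar Z_I^2=\|\Pi_j\xi\|^2\le T$, and

$$\sum_I|\zeta_I-\bar Z_I|\le\frac{T}{\min_I\sqrt{nP(I)}}\le\sqrt{\delta T}.$$

Hence $\sum_I\zeta_I^2=\|\Pi_j\xi\|^2+O(\sqrt\delta\,T)$ and $|s_I|\le2\sqrt\delta\le1/2$. Since $\sum_IP(I)s_I=0$, the two quantities in (a) are

$$\sum_InP(I)\big(s_I-\ln(1+s_I)\big)\quad\text{and}\quad\sum_InP(I)\big((1+s_I)\ln(1+s_I)-s_I\big).$$

Both equal $(\frac12+O(\sqrt\delta))\sum_I\zeta_I^2$.

(b) The function $g_m-g_{m'}$ is constant on each $J$, so it suffices to sum the coupling errors.

(c) We have $\Pi_je^{-g_j}=1$. Therefore

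$$\Pi_jg_j=\Pi_j(g_j+e^{-g_j}-1)=\big(\tfrac12+O(\delta)\big)\Pi_jg_j^2 .$$

It follows that $\|\Pi_jg_j\|=O(\delta\|g_j\|)$ and $B_j=(\frac12+O(\delta))\|a_j\|^2$. Moreover,

$$|\langle\sqrt n\,g_j-a_j,\xi\rangle|\le\sqrt n\,\|\Pi_jg_j\|\,\|\Pi_j\xi\|=O(\delta L_j^G).$$

Insert these estimates, together with (a) and (b), in (2). $\blacksquare$

### 5.3 Proofs Related to Sections 3.1 and 3.2

**Proof of Theorem 3.1.** By Proposition 4.1, the variables

$$E_{m,m'}=\exp\big\{\nu L_{m'}-\eta L_m+\lambda\big(R_m+p(m)-R_{m'}-p(m')\big)\big\}$$

have expectation at most one. The definition of $\hat m$ gives
$$\lambda\big(R_m+p(m)-R_{\hat m}-p(\hat m)\big)\ge w_{\hat m}-w_m.$$
Hence

$$\sup_me^{\nu L_{\hat m}-\eta L_m-2w_m}\le\sum_{m,m'}e^{-w_m-w_{m'}}E_{m,m'},$$

and (6) follows. For (7), take the constant weights $w_m=\ln M$, which do not affect $\hat m$, and apply Markov's inequality. $\blacksquare$

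**Proof of Corollary 3.2.** The upper bound follows from (7), because $C+4Ct_+/(C-1)=C^2$.

For the lower bound, take $N=1$ and $0<z<z_\beta$. Consider the constant estimators $\pm(z+\sqrt{2\ell})$ and the parameters $\theta=\pm z$. The estimator with the right sign has loss $\ell$. The other has loss $\ell(1+z\sqrt{2/\ell})^2$. By the Neyman–Pearson lemma, any rule takes the wrong sign with probability at least $1-\Phi(z)>\beta$ under one of the two parameters. Let $z\uparrow z_\beta$. $\blacksquare$

**Proof of Theorem 3.3.** Implicit constants may depend on the tuning, $r_0$ and $B$. Fix $m,m'$. We show that, outside an event of probability $\beta/M^2$, the inequality
$$R_{m'}+\kappa D_{m'}\le R_m+\kappa D_m \tag{10}$$
implies that both losses are finite and

$$\nu L_{m'}-\eta L_m\le y+O(\sqrt\delta)\,(L_m+L_{m'}+y). \tag{11}$$

A union bound over pairs then proves the theorem for small $\delta$.

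Take independent standard normal variables $Z_J$, and construct independent Poisson counts $N_J$ from them by Lemma 4.3. Conditionally on $\sum_JN_J=n$, these counts have the required multinomial law. The conditioning event has probability at least $1/(e\sqrt n)$. Since $4e<11$, it suffices to prove the implication when $\sum_JN_J=n$, outside an event of unconditional probability $4e^{-y}$.

We use the bounds of Laurent and Massart [14, Lemma 1]:

$$\mathbb P(\chi_r^2\ge r+2\sqrt{ry}+2y)\le e^{-y},\qquad\mathbb P(\chi_r^2\le r-2\sqrt{ry})\le e^{-y}.$$

By (A1), outside an event of probability $e^{-y}$,

$$T\le3r_0(D_m+D_{m'}+2)+3y\le6r_0(\bar D+y). \tag{12}$$

By (A2), Lemma 4.4 then applies with $6r_0\delta$ in place of $\delta$. In particular, both losses are finite.

*Case 1: $\|g_m\|_\infty\le\delta$ and $\|g_{m'}\|_\infty\le\delta$.* By Proposition 4.1 and Markov's inequality, outside an event of probability $e^{-y}$,

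$$\nu L^G_{m'}-\eta L^G_m+\lambda\big(R^G_m-R^G_{m'}+\kappa(D_m-D_{m'})\big)\le y. \tag{13}$$

Outside a further event of probability $2e^{-y}$, the lower chi-square bound gives $D_j+1\le4L_j^G+4y$ for $j=m,m'$. By (12), $T=O(L^G_m+L^G_{m'}+y)$. For small $\delta$, Lemma 4.4(c) therefore yields
$$L^G_m+L^G_{m'}+y\le2(L_m+L_{m'}+y).$$
The same lemma turns (10) and (13) into (11).

*Case 2: one of the two sup-norms exceeds $\delta$.* By (A3),
$$\bar D+y\le\delta(B_m+B_{m'}).$$
Also $B_j=nP(g_j+e^{-g_j}-1)\ge e^{-B}n\|g_j\|^2/2$. Outside an event of probability $e^{-y}$, we thus have

$$\sqrt n\langle g_m-g_{m'},\xi\rangle\le\sqrt{2ny}\,\|g_m-g_{m'}\|=O(\sqrt\delta)(B_m+B_{m'}).$$

By (12), both $T$ and $\bar D$ are $O(\delta)(B_m+B_{m'})$. Using (2) and Lemma 4.4(a), (b), we find that (10) implies
$$L_{m'}-L_m\le O(\sqrt\delta)(B_m+B_{m'}).$$
Since $B_j\le L_j$ and $\nu\le\eta$, this gives (11). $\blacksquare$

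### 5.4 Proof of Theorem 3.4

**Upper bounds.** For any tuning and any $\kappa\in[\kappa_-,\kappa_+]$, Theorems 3.1 and 3.3 show that $\kappa D_m$ has constant at most $(\eta+t)/\nu$. For the tuning at $C=1+2\sqrt t$, this equals $C^2$. Minimizing over the tunings of AIC gives the upper bound in (iii).

All lower bounds come from one family of instances. It consists of two shifted partitions whose bias vectors point in nearly opposite directions.

**Step 1: construction.** Fix $b_0,b_1>0$ and $d\ge0$. Put $q=\lceil x^{1/4}\rceil$ and $k=\lfloor dx\rfloor+1$. We use $2q$ *staircase* coordinates, $k$ *flat* coordinates and one *spare* coordinate. Define two partitions, indexed by $0$ and $1$.

- On the staircase, partition $0$ has cells $\{1,2\},\{3,4\},\dots,\{2q-1,2q\}$. Partition $1$ has cells $\{1\},\{2,3\},\dots,\{2q-2,2q-1\},\{2q\}$.
- One partition, called *large*, keeps the flat coordinates separate. The other merges them into one cell.
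- The spare coordinate is a cell of both.

The large model has dimension $dx+o(x)$, and the other has dimension $o(x)$. Let $\vartheta$ and $\mathbf e$ vanish off the staircase, with

$$\vartheta_i=\sqrt{\frac xq}\Big[(b_0+b_1)\big(i-q-\tfrac12\big)+\frac{b_0-b_1}2(-1)^i\Big],\qquad \mathbf e_i=\frac{(-1)^i}{\sqrt{2q}},\qquad1\le i\le2q.$$

In (G), take $\theta=\vartheta$, and let model $j$ consist of the vectors constant on the cells of partition $j$. The increments of $\vartheta$ alternate between $2b_0\sqrt{x/q}$ and $2b_1\sqrt{x/q}$. So the bias vectors $a_j=\theta-\Pi_j\theta$ satisfy, in Euclidean norm,

$$a_0=\sqrt{2x}\,\big(b_0\mathbf e+o(1)\big),\qquad a_1=-\sqrt{2x}\,\big(b_1\mathbf e+o(1)\big). \tag{14}$$

In (H), the coordinates become intervals. The staircase divides $[0,1/3]$ equally, the flat coordinates divide $[1/3,2/3]$ equally, and the spare cell is $[2/3,1]$. Let $f_*=1+\vartheta_i\sqrt{6q/n}$ on the $i$th staircase interval, and $f_*=1$ elsewhere.

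Since $\sum_i\vartheta_i=0$ and $\|f_*-1\|_\infty=O(q\sqrt{x/n})\to0$, this is a density. Each interval has expected count at least of order $n/x$, which is much larger than $x$. Thus (A2) and (A3) hold eventually for every fixed $\delta$.

In the orthonormal basis $\mathbf 1_J/\sqrt{P(J)}$, the coordinates of $\sqrt n\,g_j$ are those of the Gaussian bias vector multiplied by $1+o(1)$, uniformly. Since $\|\Pi_jg_j\|=o(\|g_j\|)$, relation (14) holds in (H) too. In (H), we let $\xi$ be the vector of standardized counts $(N_J-\rho_J)/\sqrt{\rho_J}$. Lemma 4.4 applies to it with some $\delta\to0$ whenever $\|\xi\|^2=O(x)$.

**Step 2: a rare event.** Fix $z\in\mathbb R$ and $\sigma>0$. We say that $\xi$ has *type* $(z,\sigma)$ if:

- its staircase part is $z\sqrt{2x}\,\mathbf e+o(\sqrt x)$;
- its flat part has squared norm $\sigma dx+o(x)$, and its projection on the constant vector is $o(\sqrt x)$;
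- its spare coordinate is $o(\sqrt x)$.

The relative tolerances here are deterministic and tend to zero slowly enough.

Since $\Pi_ja_j=0$, (14) gives $\|\Pi_j\mathbf e\|\to0$. Put $v_j=\sigma d/2$ if model $j$ is large, and $v_j=0$ otherwise. By (9), and by Lemma 4.4(c) in (H), a noise of type $(z,\sigma)$ gives

$$\begin{aligned}L_j/x&=b_j^2+v_j+o(1),\\(R_0-R_1)/x&=b_0^2-b_1^2+2(b_0+b_1)z+v_1-v_0+o(1).\end{aligned} \tag{15}$$

We claim that

$$\mathbb P\big(\xi\text{ has type }(z,\sigma)\big)\ge e^{-x(\mathcal I+o(1))},\qquad\mathcal I=z^2+\frac d2(\sigma-1-\ln\sigma). \tag{16}$$

In (G), shift the mean of the staircase noise to $z\sqrt{2x}\,\mathbf e$ and change the variance of the flat noise to $\sigma$. Under this new law the event has probability tending to one. On the event, the log-likelihood ratio is $x\mathcal I+o(x)$. This proves (16).

In (H), construct independent Poisson counts for all intervals except the spare one, using Lemma 4.3. Suppose that the underlying Gaussian vector $Z$ satisfies the first two conditions of the type. The standardized counts differ from $Z$, in norm, by at most

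$$\frac{\sum_J(1+Z_J^2)}{\min_J\sqrt{\rho_J}}=O\big(x\sqrt{x/n}\big)=o(\sqrt x).$$

So they satisfy the same two conditions, with larger tolerances.

The indicator of $[0,1/3]$ belongs to both models, so its inner product with $\mathbf e$ tends to zero. Together with the condition on the flat part, this shows that the total $S$ of these counts is $2n/3+o(\sqrt{nx})$. Giving the spare cell the count $n-S$ then produces a noise of type $(z,\sigma)$. For each such configuration, the ratio of its multinomial probability to its Poisson probability is

$$\frac{\mathbb P(\operatorname{Poisson}(n/3)=n-S)}{\mathbb P(\operatorname{Poisson}(n)=n)}\ge e^{-o(x)},$$

by Stirling's formula. This proves (16) in (H).

In particular, if $\mathcal I<1$, the event has probability greater than $\beta$ for large $x$.

**Step 3: proof of (i).** Take $d=0$, $0<z<1$, $b_0>t^{-1/2}$ and $b_1=b_0+2z$. Let $Q$ be the law of the data when $b_0$ and $b_1$ are both replaced by their average.

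Under $Q$, the rule selects one of the two models with probability at least $1/2$. Suppose it is model $1$. Otherwise, exchange $b_0$ and $b_1$ and replace $z$ by $-z$, which does not change the collection. Let $\mathbb P$ be the law with parameters $(b_0,b_1)$, and define the noise and the losses relative to $\mathbb P$.

Under $Q$, the noise has mean $\sqrt{2x}(z\mathbf e+o(1))$ and total variance $O(q)=o(x)$. It therefore has type $(z,1)$ with probability tending to one. Also, $\ln(dQ/d\mathbb P)$ has $Q$-mean $z^2x(1+o(1))$ and $Q$-variance $O(x)$. In (H), this follows by a second-order expansion of the logarithm, since both densities tend uniformly to one. Changing measure gives

$$\mathbb P\big(\hat m=1,\ \xi\text{ has type }(z,1)\big)\ge e^{-z^2x-o(x)}>\beta .$$

On this event, (15) gives
$$\frac{L_{\hat m}}{\max(L_*,\ell)}=\Big(1+\frac{2z}{b_0}\Big)^2+o(1).$$
Let $z\uparrow1$ and $b_0\downarrow t^{-1/2}$ to obtain (i). In these instances both biases exceed $\ell$, so (3) is exactly the inequality of Problem 1.

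**Step 4: proof of necessity in (ii).** For the tuning at $C=1+2\sqrt t$, we have

$$\lambda=\frac{\sqrt t}{C+1},\qquad\nu=\frac{\sqrt t}{2C},\qquad\eta=\frac{\sqrt t}2.$$

Suppose that the first inequality in (8) fails. Then there are $\kappa<\kappa_-$ and arbitrarily small $d>0$ with $\pi(d)-\pi(0)\le\kappa d$. Let model $1$ be large, and take

$$\sigma=\frac1{1-\lambda-\nu},\qquad v=\frac{\sigma d}2,\qquad b_0^2=\frac1t,\qquad b_1^2=\frac{C^2}t-v .$$

By (15), $L_0\sim\ell$ and $L_1\sim C^2\ell$. Model $1$ is selected for large $x$ as soon as $z>z_0$, where

$$z_0=\frac{b_1-b_0}2+\frac{\kappa d-v}{2(b_0+b_1)}=1-\frac{(\lambda+\nu)v}2+\frac{\lambda\kappa d}2+O(d^2).$$

At $z=z_0$, the rate in (16) is

$$\mathcal I=1+\lambda\kappa d-\frac d2\ln\sigma+O(d^2)=1-\lambda(\kappa_--\kappa)d+O(d^2).$$

Suppose now that the last inequality in (8) fails. Then there are $\kappa>\kappa_+$ and arbitrarily small $d>0$ with $\pi(d)-\pi(0)\ge\kappa d$. Let model $0$ be large, and take

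$$\sigma=\frac1{1+\lambda+\eta},\qquad v=\frac{\sigma d}2,\qquad b_0^2=\frac1t-v,\qquad b_1^2=\frac{C^2}t .$$

Again $L_0\sim\ell$ and $L_1\sim C^2\ell$. Model $1$ is selected for $z>z_0$, where now

$$z_0=\frac{b_1-b_0}2+\frac{v-\kappa d}{2(b_0+b_1)}=1+\frac{(\lambda+\eta)v}2-\frac{\lambda\kappa d}2+O(d^2).$$

At $z=z_0$, the rate is $\mathcal I=1-\lambda(\kappa-\kappa_+)d+O(d^2)$.

In either case, fix $d$ so small that $\mathcal I<1$. Increase $b_1$ slightly, and take $z$ slightly above the resulting $z_0$, keeping $\mathcal I<1$. With probability greater than $\beta$, model $1$ is then selected and its loss ratio is at least a fixed number larger than $C^2$. The constant of the penalty therefore exceeds $C^2$. Applying this to the profile $\pi(d)=\kappa d$ completes the proof of (ii).

**Step 5: proof of (iii).** Take a tuning of AIC with $0<\lambda<(\ln2)/2$, and write $c=c_\lambda$. Let model $1$ be large, and set

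$$b_0=t^{-1/2},\qquad b_1=cb_0,\qquad z=\lambda(b_0+b_1),\qquad\sigma=e^{2\lambda},$$
$$d=\frac{(1+c)\big(1+2\lambda-c(1-2\lambda)\big)}{t\,(1-\sigma/2)}.$$

By (5), $c<(1+2\lambda)/(1-2\lambda)$, so $d>0$. This choice of $d$ makes the two AIC values equal to first order in (15):

$$b_0^2-b_1^2+2(b_0+b_1)z+\frac{\sigma d}2-d=0. \tag{17}$$

Using $b_1=cb_0$ and $\sigma(1-\lambda-\nu)=1$, we find

$$\nu b_1^2-\eta b_0^2+\lambda\big(b_0^2-b_1^2+2(b_0+b_1)z\big)=z^2,$$
$$(\nu+\lambda)\frac{\sigma d}2-\lambda d=\frac d2(\sigma-1-\ln\sigma).$$

Adding these identities and using (17) gives $\nu(b_1^2+\sigma d/2)-\eta b_0^2=\mathcal I$. Hence $L_0\sim\ell$ and

$$\frac{L_1}{L_0}\longrightarrow\frac{\eta+t\,\mathcal I}\nu .$$

The rate $\mathcal I$ is continuous in $\lambda$. It tends to $0$ as $\lambda\to0$, because $c_\lambda\to1$. It tends to infinity as $\lambda\uparrow(\ln2)/2$, because $d\to\infty$. So it takes every value in $(0,1)$.

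For such a value, increase $z$ slightly, keeping the rate below one. AIC then selects model $1$ with probability greater than $\beta$. Its constant is therefore at least
$$\frac{\eta+t\,\mathcal I}\nu\ge\mathcal I\,\Gamma_{\rm AIC}(t).$$
Letting $\mathcal I\uparrow1$ proves the formula. The strict inequality $\Gamma_{\rm AIC}(t)>C^2$ follows from (ii) and $\kappa_-(C)>1$.

As $t\to\infty$, we have
$$\frac{\Gamma_{\rm AIC}(t)}t\longrightarrow\frac1{\max_\lambda(1-\lambda-e^{-2\lambda})}=\frac2{1-\ln2},$$
whereas $C^2/t\to4$.

As $t\to0$, take $\lambda=\sqrt t/(C+1)$ and $c=c_\lambda$. Direct calculation gives

$$\frac{\eta+t}\nu=C^2+\frac{\lambda(c-C)^2}{c\,\big(1-\lambda(1+1/c)\big)}.$$

Both $\lambda$ and $c-C$ are $O(\sqrt t)$, so the last term is $O(t^{3/2})$. $\blacksquare$
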